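# Harnack Instead of Contraction: Solving Order-preserving Thermoforming Quasi-variational Inequalities with $O(\log^2(1/\varepsilon))$ Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-point equations for order-preserving self-maps of an order interval in a space of bounded functions. If the increments of the map satisfy a Harnack inequality with a contractive remainder, then a parameter-free bracketing method reduces the residue to $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations. The bound is independent of the dimension and requires neither contractivity, uniqueness, nor differentiability. For this class of maps, its order is optimal among deterministic methods, including those that use derivatives. We verify the Harnack inequality for the thermoforming quasi-variational inequality with nonnegative coupling coefficients and a bounded, nonincreasing, Lipschitz heat source, without any smallness condition. The same holds for mass-lumped linear finite elements on nonobtuse meshes, with mesh-independent constants. For Newton differentiable data, the method globalizes the semismooth Newton method: the worst-case bound persists, and the convergence is $q$-superlinear whenever the iterates accumulate at a regular solution.

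## 1 Introduction

We ask how many evaluations of a nonsmooth, noncontractive map $H$ are needed to solve the equation

$$\text{Find } \bar x\in X \text{ such that } \bar x=H(\bar x) \tag{F}$$

up to a prescribed residue. The question is motivated by the obstacle-type quasi-variational inequality (QVI)

$$
\begin{gathered}
u\in K(\Phi(u)),\qquad \langle-\Delta u-f,v-u\rangle\ge0\quad\forall v\in K(\Phi(u)),\\
K(\phi):=\{v\in H_0^1(\Omega)\mid v\le\Phi_0+\phi\},
\end{gathered}\tag{Q}
$$

with the thermoforming obstacle map $\Phi(u):=\varphi P(u)$ of [1, 3]. Here, $P(u):=T$ is the solution of

$$kT-\Delta T=g(\Psi_0+\psi T-u)\ \text{ in }\Omega,\qquad \partial_n T=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The function $u$ describes a membrane that is pressed into a mould, which deforms according to its temperature $T$. If $S(\phi)$ denotes the solution of the obstacle problem on $K(\phi)$, then (Q) is equivalent to

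$$R(u):=u-S(\Phi(u))=0.$$

Alphonse, Christof, Hintermüller, and Papadopoulos [1] proved that $R$ is Newton differentiable. They globalized the resulting semismooth Newton method by comparing each Newton step with a fixed-point step. If $S\circ\Phi$ is a $\gamma$-contraction whose Newton derivatives are bounded by $\gamma$, their method converges $q$-superlinearly and reaches a tolerance $\mathrm{tol}$ in $O((1-\gamma)^{-1}\log(1/\mathrm{tol}))$ iterations. They obtain contractivity from smallness of the data. For larger data, they show that (Q) may have several solutions, and they observe that their globalized method stagnates [1, §§4.2, 4.3].

Large data can be handled by order arguments. If $\varphi,\psi\ge0$ and $g$ is nonincreasing, then $S\circ\Phi$ preserves order, and one can iterate from a subsolution. Under concavity and positivity conditions, such monotone iterations converge linearly [9]. In general they are slow. In Section 3.4, we give thermoforming problems with uniformly bounded data on which both the fixed-point iteration and the globalized method of [1] need at least $c/\mathrm{tol}$ steps.

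We show that $O(\log^2(1/\mathrm{tol}))$ steps suffice. The reason is that the heat equation (1.1) spreads every one-sided perturbation over the whole mould. This restores the property on which scalar bisection rests: from any starting point, one can quickly reach a point at which the residue is small or has a sign.

To the best of our knowledge, no polylogarithmic worst-case bound was known for this noncontractive problem. The general results on fixed-point computation that we are aware of do not provide one:

- The bounds for order-preserving maps on grids [6, 7] and for order-preserving contractions [4] are powers of a logarithm, with exponents that grow with the dimension. They are therefore not uniform under mesh refinement.
- For general contractions in unbounded dimension, derivatives do not improve on the worst-case error of the fixed-point iteration [12].
- For general Lipschitz self-maps of a cube, the lower bounds are powers of $1/\mathrm{tol}$ [11].
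- The global rates for the semismooth Newton method in [2] concern minimization problems.

### 1.1 Main results

- **Theorem 2.2** treats order-preserving self-maps of an order interval that satisfy the Harnack-type inequality (H) below. It bounds the number of evaluations in Algorithm 1 by $32M^2\ln^2(8MD_0/\mathrm{tol})$. Here, $D_0$ is the width of the interval, and $M$ depends only on the constants in (H). The algorithm does not need to know $M$.

- **Theorem 2.5** shows that the order $\log^2(1/\mathrm{tol})$ cannot be improved for this class, even in $\mathbb R^2$. The lower bound holds for every deterministic method that uses local information, and hence for methods of Newton type.

- **Theorem 3.5** establishes the upper bound for (Q) in every space dimension, provided that $\varphi,\psi\ge0$ and that $g$ is bounded, nonincreasing, and Lipschitz. It also covers mass-lumped linear finite elements on nonobtuse meshes, uniformly in the mesh.

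- **Theorem 3.7** combines Algorithm 1 with the Newton steps of [1], under the differentiability assumptions made there. The worst-case bound is retained, and the convergence is $q$-superlinear if an accumulation point is regular.

These bounds concern the residue and count the subproblems that are solved, not the work within a subproblem. The method approximates some solution, which need not be the minimal or maximal one. Our estimate of $M$ for (Q) grows rapidly with $\mathrm{Lip}(g)$, and we report no numerical experiments. Optimality is proved for the abstract class, not for the particular equation (1.1).

Several ingredients have classical origins. Shifting an iteration by constants and monitoring the extrema of its residue goes back to relative value iteration [14, 16]. Inequality (H) without a remainder is a nonlinear form of Birkhoff's condition [5], and the tendency of strongly order-preserving dynamics to converge is the theme of [10]. We verify (H) with the techniques of Stampacchia [15] and Moser [13]. Our lower bound adapts the idea in [8] of hiding a binary search along an unknown path.

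### 1.2 Notation and basic concepts

Throughout, $X:=L^\infty(\nu)$ for a nonzero finite measure $\nu$. This includes $\mathbb R^n$ with the maximum norm. We write $\|x\|$, $\sup x$, and $\inf x$ for the norm and the essential extrema of $x\in X$, and we identify numbers with constant functions. We set $x\wedge y:=\min(x,y)$, $x^+:=\max(x,0)$, and $[a,b]:=\{x\in X\mid a\le x\le b\}$. For $a\le b$, we define $\operatorname{mid}(a,x,b):=\max(a,x)\wedge b$.

A point $a$ is a *subsolution* of (F) if $a\le H(a)$, and $b$ is a *supersolution* if $H(b)\le b$. If in addition $a\le b$, then $(a,b)$ is a *bracket* of *width* $\|b-a\|$. An order-preserving map $H$ sends the order interval of a bracket into itself.

## 2 A bracketing method for fixed-point problems

### 2.1 Assumptions and algorithm

**Assumption 2.1** (Order and Harnack assumptions).

i) It holds $a_0\le b_0$, and $H\colon[a_0,b_0]\to[a_0,b_0]$ is order-preserving.

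ii) There are $\theta\in[0,1)$ and $C\ge1$ such that, for all $x\le y$ in $[a_0,b_0]$,

$$\sup\big(H(y)-H(x)\big)\le\theta\|y-x\|+C\inf\big(H(y)-H(x)\big). \tag{H}$$

We set $M:=C/(1-\theta)$ and $D_0:=\|b_0-a_0\|$.

Every order-preserving contraction satisfies (H), and so does every nondecreasing scalar function. In particular, (H) restricts neither the Lipschitz constant of $H$ nor the number of its fixed points.

Condition (H) also follows from compactness and strong positivity. Suppose that the quotients $(H(y)-H(x))/\|y-x\|$ for $x\le y$, $x\ne y$, lie in a compact set whose nonzero elements $w$ satisfy $\inf w>0$. Then $\sup w/\inf w$ is bounded on the part of this set where $\sup w\ge1/2$. This gives (H) with $\theta=1/2$.

---

**Algorithm 1** (Bracketing method for the solution of (F))

**Input:** $a_0$, $b_0$, and $\mathrm{tol}\ge0$. Set $a:=a_0$, $b:=b_0$, and $\kappa:=1$.

Repeat the following *round*.

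1. Set $D:=\|b-a\|$, $\ \delta:=D/(4\kappa)$, $\ n:=\lceil\kappa\ln(4\kappa)\rceil$, and $x_0:=a$.
2. For $j=0,1,2,\dots$:
   - Compute $y_j:=H(x_j\wedge b)$ and $r_j:=y_j-x_j$.
   - If $\|r_j\|\le\mathrm{tol}$, **return** $x^*:=x_j\wedge b$.
   - If $j>n$ and $r_j\ge0$, set $a:=x_j$ and go to step 3.
   - If $j>n$ and $r_j\le0$, set $a:=y_n$ and $b:=x_j\wedge b$, and go to step 3.
   - Set $x_{j+1}:=y_j+\mu_j$, where
$$\mu_j:=\begin{cases}0&\text{if }j<n,\\ \delta&\text{if }j=n,\\ -\inf r_j&\text{if }j>n.\end{cases}$$
3. If $\|b-a\|>D-\delta$, set $\kappa:=2\kappa$.

---

A round has three phases.

- **Fixed-point steps ($j<n$).** Once $\kappa\ge M$, these either raise the subsolution by $\delta$ everywhere or reduce its residue to order $\delta$.
- **A jump ($j=n$).** The iterate is raised by $\delta$. This carries it through regions in which the fixed-point iteration is slow, but the residue may now change sign.
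- **Recovery of a sign ($j>n$).** Each fixed-point step is shifted by the smallest constant that keeps the sequence increasing. The residue then decays geometrically for as long as it changes sign.

### 2.2 Global convergence and complexity

**Theorem 2.2** (Complexity and convergence of Algorithm 1). *Suppose that Assumption 2.1 holds.*

*i) If $0<\mathrm{tol}\le D_0$, then Algorithm 1 returns a point $x^*$ with $\|x^*-H(x^*)\|\le\mathrm{tol}$ after at most*

$$32M^2\ln^2\Big(\frac{8MD_0}{\mathrm{tol}}\Big)$$

*evaluations of $H$. If $\mathrm{tol}\ge D_0$, one evaluation suffices.*

*ii) If $\mathrm{tol}=0$ and $H$ is continuous, then either Algorithm 1 returns a solution of (F), or the points at which it evaluates $H$ converge in $X$ to a solution of (F).*

We first analyze a single round. We call an index $j$ *executed* if $x_{j+1}$ is computed. For such $j$, we define

$$s_j:=\|x_{j+1}-x_j\|,\qquad W_j:=s_j+(C-1)\mu_j.$$

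A round is *completed* if it reaches step 3.

**Lemma 2.3** (Properties of one round). *Suppose that Assumption 2.1 holds and that a round starts with a bracket $(a,b)$ of width $D$.*

*i) The sequence $\{x_j\}$ is increasing and $y_j\in[a,b]$. If the round is completed, then it produces a bracket that is contained in $[a,b]$.*

*ii) Every executed index $j\ge n$ satisfies*

$$\|r_j\|\le s_j\le2MD\,e^{-(j-n)/M},$$

*and the sum of $s_j$ over these indices is at most $W_n/(1-\theta)$.*

*iii) If $\kappa\ge M$ and the round is completed, then the new bracket has width at most $D-\delta$.*

*Proof.* In this proof, $a$ and $b$ denote the values at the beginning of the round.

i) The points $x_0\le\dots\le x_n\le y_n$ are fixed-point iterates of $a$, so they are subsolutions in $[a,b]$. In particular, $r_j\ge0$ for $j\le n$. By the choice of $\mu_j$, we have

$$x_{j+1}-x_j=r_j+\mu_j\ge0$$

for every executed $j$. Thus $x_j\wedge b\in[a,b]$, and consequently $y_j\in[a,b]$.

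Suppose that the round is completed at the index $J>n$. If $r_J\ge0$, then $x_J\le y_J\le b$. Hence $y_J=H(x_J)$, and $(x_J,b)$ is a bracket. If $r_J\le0$, then

$$H(x_J\wedge b)=y_J\le x_J\wedge b.$$

Since $y_n\le x_{n+1}\le x_J$ and $y_n\le b$, the pair $(y_n,x_J\wedge b)$ is a bracket.

ii) For every executed $j$, we have $s_j=\sup r_j+\mu_j$ and

$$0\le\mu_j\le s_j,\qquad\|r_j\|\le s_j. \tag{2.1}$$

For $j\le n$, this follows from $r_j\ge0$. For $j>n$, it follows from $\inf r_j<0<\sup r_j$.

We apply (H) to $x_j\wedge b\le x_{j+1}\wedge b$. These points have distance at most $s_j$, and $y_{j+1}-y_j=r_{j+1}+\mu_j$. Therefore,

$$\sup r_{j+1}+\mu_j\le\theta s_j+C(\inf r_{j+1}+\mu_j). \tag{2.2}$$

If $j\ge n$ and $j+1$ is executed, then $\inf r_{j+1}=-\mu_{j+1}$ and $\sup r_{j+1}=s_{j+1}-\mu_{j+1}$. In this case, (2.2) becomes

$$W_{j+1}\le W_j-(1-\theta)s_j. \tag{2.3}$$

By (2.1), we have $s_j\le W_j\le Cs_j$. Hence (2.3) implies $W_{j+1}\le(1-1/M)W_j$. Together with

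$$W_n=\sup r_n+C\delta\le D+CD/4\le2MD,$$

this proves the geometric bound. The bound on the sum follows by adding the inequalities (2.3) and using $(1-\theta)s_j\le W_j$ for the last index of any finite partial sum.

iii) If $r_J\ge0$, then $x_J\ge y_n+\delta\ge a+\delta$, and the claim follows.

Now let $r_J\le0$. If $\sum_{j=1}^n\inf r_j\ge\delta$, then $y_n=a+\sum_{j=0}^nr_j\ge a+\delta$, and the claim follows again. Otherwise, we iterate (2.2) for $j=0,\dots,n-1$, where $\mu_j=0$. This gives

$$\sup r_n\le\theta^nD+C\sum_{j=1}^n\inf r_j\le(1+C)\delta,$$

because $\theta^n\le e^{-n/M}\le1/(4\kappa)$. Thus $W_n\le3C\delta$. By ii), the width of the new bracket is at most

$$\|x_J-x_n\|\le\frac{W_n}{1-\theta}\le3M\delta\le\frac34D\le D-\delta.\qquad\square$$

*Proof of Theorem 2.2.* By Lemma 2.3 i), every round starts with a bracket, and the brackets are nested. By Lemma 2.3 iii), $\kappa$ is doubled only when $\kappa<M$. Hence $\kappa<2M$ throughout, and at most $\log_2(2M)$ doublings occur. Every other completed round reduces the width at least by the factor $1-1/(8M)$.

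i) A returned point satisfies

$$\|H(x^*)-x^*\|=\|y_j\wedge b-x_j\wedge b\|\le\|r_j\|\le\mathrm{tol}. \tag{2.4}$$

A round with $D\le\mathrm{tol}$ returns at $j=0$. This settles the case $\mathrm{tol}\ge D_0$.

For $\mathrm{tol}\le D_0$, set $\lambda:=\ln(8MD_0/\mathrm{tol})>2$. The number of rounds, including the last one, is at most

$$8M\ln(D_0/\mathrm{tol})+2+\log_2(2M)\le8M\lambda.$$

Every executed index satisfies $\|r_j\|>\mathrm{tol}$. By Lemma 2.3 ii) and $n\le2M\ln(8M)+1$, a round therefore uses at most

$$n+2+M\ln(2MD_0/\mathrm{tol})\le3M\lambda+3-\ln4\le4M\lambda$$

evaluations. Multiplying the two bounds proves i).

ii) Suppose that the algorithm does not return. If it completes infinitely many rounds, then the brackets shrink to a point $\bar x$, and the evaluation points converge to $\bar x$. Every bracket contains both $\bar x$ and $H(\bar x)$, so $\bar x=H(\bar x)$.

If some round does not end, then Lemma 2.3 ii) shows that $\{x_j\wedge b\}$ is a Cauchy sequence. Its residues tend to zero by the first inequality in (2.4). Its limit solves (F) by continuity. $\square$

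**Remark 2.4** (Inexact evaluations). Let $\mathrm{tol}>0$, and suppose that only approximations $\tilde y_j$ with

$$\|\tilde y_j-H(x_j\wedge b)\|\le\eta:=\mathrm{tol}/(8M)$$

are available. In this case, use $y_j:=\operatorname{mid}(y_{j-1},\tilde y_j,b)$ with $y_{-1}:=a$, and require of a bracket only that $a\le b$, $a\le H(a)+\eta$, and $H(b)\le b+\eta$.

Induction and order preservation give $y_{j-1}-\eta\le H(x_j\wedge b)\le b+\eta$. Hence $y_j$ still has error at most $\eta$. The order relations among the $x_j$ and $y_j$ in Lemma 2.3 hold by construction, and both updates preserve the relaxed bracket property.

The right-hand side of (2.2) acquires the term $2(1+C)\eta$. Since $s_j>\mathrm{tol}$, this term is at most $(1-\theta)s_j/2$. Theorem 2.2 i) thus remains true with $2M$ in place of $M$ and with final residue at most $\mathrm{tol}+\eta$.

### 2.3 Optimality of the bound

We call a deterministic method *local* if each of its query points, its decision to stop, and its output depend only on the tolerance and on the germs of $H$ at the preceding query points. Such a method may use values, directional derivatives, and generalized Jacobians of $H$.

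**Theorem 2.5** (Lower bound). *Let $X=\mathbb R^2$ and $[a_0,b_0]=[-1,2]^2$. Consider the $2$-Lipschitz maps that satisfy Assumption 2.1 with $\theta=0$ and $C=2$. Let $\ell\ge10$ be an integer and let $\mathrm{tol}\le256^{-\ell-2}$. Every deterministic local method that finds a point with residue at most $\mathrm{tol}$ for all of these maps needs more than $\ell^2$ queries for one of them.*

The proof is given in Appendix A. Theorems 2.2 and 2.5 together show that the deterministic query complexity of this class is of exact order $\log^2(1/\mathrm{tol})$.

**Remark 2.6** (Extremal solutions). No bound of this kind holds for the minimal solution. On $[0,1]\subset\mathbb R$, the maps $\min(x+\eta,1)$ and $\min(x+\eta,x+|x-c|,1)$ satisfy Assumption 2.1 with $M=1$. Their minimal fixed points are $1$ and $c$, respectively. They differ only on $(c-\eta,c+\eta)$, where $c\in[0,1]$ and $\eta>0$ are arbitrary.

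## 3 Elliptic obstacle-type QVIs

We apply Algorithm 1 to (Q) with the temperature as the unknown. The continuous problem and its discretization are treated together.

### 3.1 Setting

Let $\Omega\subset\mathbb R^d$, $d\in\mathbb N$, be a bounded connected Lipschitz domain. We write

$$\mathcal E(v,z):=\int_\Omega\nabla v\cdot\nabla z\,\mathrm dx,\qquad|v|_1:=\mathcal E(v,v)^{1/2},$$

and consider either of the following situations.

**(C)** $V:=H^1(\Omega)$, $V_0:=H_0^1(\Omega)$, and $\nu$ is the Lebesgue measure on $\Omega$.

**(D)** $\Omega$ is a polytope, and $V$ is the space of continuous piecewise linear functions on a conforming simplicial mesh. Its nodal basis $\{e_i\}$ satisfies

$$c_{ij}:=-\mathcal E(e_i,e_j)\ge0\qquad\text{for } i\ne j,$$

as is the case on every nonobtuse mesh. The subspace $V_0$ consists of the functions that vanish on $\partial\Omega$. The measure $\nu$ gives the $i$-th node the mass $\int_\Omega e_i\,\mathrm dx$. We identify $V$ with $X=L^\infty(\nu)$ and perform all nonlinear operations nodewise.

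No shape regularity or quasi-uniformity is assumed in (D).

**Assumption 3.1** (QVI assumptions).

i) $f\in V_0^*$, and $\Phi_0$ is measurable with values in $(-\infty,\infty]$. Some $v_0\in V_0$ satisfies $v_0\le\Phi_0$.

ii) $\varphi\in V_0\cap X$ and $\psi\in X$ are nonnegative, $\Psi_0$ is measurable and real-valued, and $k>0$.

iii) $g\colon\mathbb R\to\mathbb R$ is bounded, nonincreasing, and Lipschitz continuous.

In both situations, we set $K(\phi):=\{v\in V_0\mid v\le\Phi_0+\phi\ \ \nu\text{-a.e.}\}$. We let $S(\phi)$ be the element $u\in K(\phi)$ with

$$\mathcal E(u,v-u)\ge\langle f,v-u\rangle\qquad\forall v\in K(\phi).$$

It is well defined for $\phi=\varphi T$ with $T\in X$, because $v_0-\|T\|\varphi\in K(\phi)$. Further, $P(u)$ is the solution $T\in V$ of

$$\mathcal E(T,z)+k\int Tz\,\mathrm d\nu=\int g(\Psi_0+\psi T-u)z\,\mathrm d\nu\qquad\forall z\in V. \tag{3.1}$$

This equation is uniquely solvable since its operator is Lipschitz continuous and strongly monotone. We define $\Phi$ and $R$ as in Section 1 and set

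$$H(T):=P(S(\varphi T)),\qquad U(T):=S(\varphi H(T)),\qquad a_0:=\frac{\inf g}{k},\qquad b_0:=\frac{\sup g}{k}. \tag{3.2}$$

An evaluation of $H$ requires one obstacle problem and one semilinear equation, just like an evaluation of $S\circ\Phi$.

We need the following properties of $\mathcal E$. First, for $v\in V$ and $t\in\mathbb R$,

$$|(v-t)^+|_1^2\le\mathcal E(v,(v-t)^+). \tag{3.3}$$

Second, for $v,z\in V\cap X$,

$$|vz|_1\le\|v\|\,|z|_1+\|z\|\,|v|_1. \tag{3.4}$$

Third, for $w,z\in V\cap X$ with $\inf w>0$ and $z\ge0$,

$$\mathcal E(-\ln w,z)\le-\mathcal E(w,z/w),\qquad|\ln w|_1^2\le-\mathcal E(w,1/w). \tag{3.5}$$

In (C), these estimates follow from the chain and product rules. In (D), they follow from

$$\mathcal E(v,z)=\sum_{i<j}c_{ij}(v_i-v_j)(z_i-z_j)=\sum_iz_i\sum_{j\ne i}c_{ij}(v_i-v_j).$$

For (3.5), one uses $\ln(t/s)\le(t-s)/s$ and $(\ln t-\ln s)^2\le(t-s)^2/(st)$ for $s,t>0$.

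Finally, let $q:=2+2/d$, and let $\bar v$ denote the mean of $v$ with respect to $\nu$. There is a constant $C_S$, depending only on $\Omega$, such that

$$\|v-\bar v\|_{L^q(\nu)}^2\le C_S|v|_1^2\qquad\forall v\in V. \tag{3.6}$$

In (C), this is the Sobolev–Poincaré inequality. In (D), the measure $\nu$ integrates elements of $V$ exactly. Moreover, equivalence of norms on a reference simplex gives $\|v\|_{L^q(\nu)}\le c(d)\|v\|_{L^q(\Omega)}$. Hence (3.6) follows from the continuous case.

### 3.2 A Harnack inequality for the temperature

**Lemma 3.2** (Level-set estimate). *Set $\alpha:=1-2/q$ and $C_1:=9C_S(1+\alpha)/\alpha$. Suppose that $v\in V\cap X$ and $A\ge0$ satisfy*

$$\mathcal E(v,z)\le A\int z\,\mathrm d\nu\qquad\text{for all } 0\le z\in V\cap X.$$

*If $\nu(\{v>t_0\})\le\sigma\le|\Omega|/2$, then $\sup v\le t_0+C_1A\sigma^\alpha$.*

*Proof.* For $t\ge t_0$, set $z:=(v-t)^+$, $m(t):=\nu(\{v>t\})$, and $I(t):=\int z\,\mathrm d\nu$. The function $z$ vanishes on a set of measure at least $|\Omega|/2$. This gives $\|z-\bar z\|_{L^q(\nu)}\ge\bar z\,(|\Omega|/2)^{1/q}$, and therefore

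$$\|z\|_{L^q(\nu)}\le3\|z-\bar z\|_{L^q(\nu)}.$$

Hölder's inequality, (3.6), and (3.3) now yield

$$I(t)^2\le m(t)^{1+\alpha}\|z\|_{L^q(\nu)}^2\le9C_SA\,m(t)^{1+\alpha}I(t).$$

If $A=0$, this proves the claim. Otherwise, we use that $I$ is Lipschitz with $I'=-m$ almost everywhere. For almost all $t\in(t_0,\sup v)$, we obtain

$$\frac{\mathrm d}{\mathrm dt}I(t)^{\frac{\alpha}{1+\alpha}}\le-\frac{\alpha}{1+\alpha}(9C_SA)^{-\frac1{1+\alpha}}.$$

Integrating this inequality and using $I(t_0)\le9C_SA\sigma^{1+\alpha}$ completes the proof. $\square$

**Lemma 3.3** (Harnack inequality with a small remainder). *For all $\beta,\epsilon>0$, there is a constant $C\ge1$, depending only on $\Omega$, $\beta$, and $\epsilon$, with the following property. If $0\le w\in V\cap X$ and $A\ge0$ satisfy*

$$-\beta\int wz\,\mathrm d\nu\le\mathcal E(w,z)\le A\int z\,\mathrm d\nu\qquad\text{for all } 0\le z\in V\cap X, \tag{3.7}$$

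*then $\sup w\le\epsilon A+C\inf w$.*

*Proof.* Adding a positive constant to $w$ preserves (3.7). We may therefore assume that $\inf w>0$ and afterwards let this constant tend to zero.

Set $v:=\ln w$. By (3.5) and the left inequality in (3.7),

$$|v|_1^2\le\beta|\Omega|,\qquad\mathcal E(-v,z)\le\beta\int z\,\mathrm d\nu\quad\text{for all }0\le z\in V\cap X.$$

Choose $\sigma\in(0,|\Omega|/2]$ with $C_1\sigma^\alpha\le\epsilon$, and set $s:=(C_S\beta|\Omega|)^{1/2}\sigma^{-1/q}$. By (3.6) and Chebyshev's inequality,

$$\nu(\{|v-\bar v|>s\})\le\sigma.$$

We apply Lemma 3.2 to $w$ at the level $e^{\bar v+s}$ and to $-v$ at the level $-\bar v+s$. This gives

$$\sup w\le e^{\bar v+s}+\epsilon A,\qquad-\inf v\le-\bar v+s+\epsilon\beta.$$

The assertion follows with $C:=\exp(2s+\epsilon\beta)$. $\square$

**Lemma 3.4** (Properties of $H$ and $U$). *Suppose that Assumption 3.1 holds in situation (C) or (D). Then the map $H$ in (3.2) is Lipschitz continuous and satisfies Assumption 2.1 with $\theta=1/2$. Moreover, there is $L\ge1$ such that, for all $T,T_1,T_2\in X$,*

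$$|U(T_1)-U(T_2)|_1\le L\|T_1-T_2\|,\qquad|R(U(T))|_1\le L\|T-H(T)\|. \tag{3.8}$$

*The constants $C$ and $L$ depend only on $\Omega$, $k$, and upper bounds for $\mathrm{Lip}(g)$, $\|\psi\|$, $\|\varphi\|$, and $|\varphi|_1$.*

*Proof.* We test (3.1) with $(T-b_0)^+$ and $(a_0-T)^+$ and use (3.3). This shows that $P$, and hence $H$, takes values in $[a_0,b_0]$.

Let $T_1,T_2\in X$ and $u_i:=S(\varphi T_i)$. Suppose that $\varphi T_1\le\varphi T_2+t$ for a number $t\ge0$, and set $z:=(u_1-u_2-t)^+\in V_0$. Then $u_1-z\in K(\varphi T_1)$ and $u_2+z\in K(\varphi T_2)$. Adding the corresponding variational inequalities gives $\mathcal E(u_1-u_2,z)\le0$. By (3.3), this forces $z=0$. Consequently,

$$\|u_2-u_1\|\le\|\varphi\|\,\|T_2-T_1\|,\qquad T_1\le T_2\ \Rightarrow\ u_1\le u_2. \tag{3.9}$$

Set $w:=H(T_2)-H(T_1)$. Subtracting the two equations (3.1) gives

$$\mathcal E(w,z)+\int(k+c\psi)wz\,\mathrm d\nu=\int c\,(u_2-u_1)z\,\mathrm d\nu\qquad\forall z\in V. \tag{3.10}$$

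Here, $-c$ is the difference quotient of $g$ between the two arguments, taken to be zero where they coincide. Thus $0\le c\le\mathrm{Lip}(g)$, and

$$|c(u_2-u_1)|\le A:=\Lambda\|T_2-T_1\|,\qquad\Lambda:=\mathrm{Lip}(g)\|\varphi\|.$$

Testing (3.10) with $(\pm w-A/k)^+$ and with $w$ yields

$$\|w\|\le A/k,\qquad|w|_1\le A(|\Omega|/k)^{1/2}. \tag{3.11}$$

In particular, $H$ is Lipschitz continuous.

Now let $T_1\le T_2$. Then $c(u_2-u_1)\ge0$, and testing (3.10) with $(-w)^+$ shows that $w\ge0$. Hence $H$ preserves order. Furthermore, (3.10) implies (3.7) with $\beta:=k+\mathrm{Lip}(g)\|\psi\|$. Lemma 3.3 with $\epsilon:=1/(2\Lambda+1)$ gives (H) with $\theta=1/2$.

It remains to prove (3.8). If $\phi_1-\phi_2\in V_0$, then

$$|S(\phi_1)-S(\phi_2)|_1\le|\phi_1-\phi_2|_1.$$

As in [1, Lemma 3.2], this follows by using $S(\phi_2)+\phi_1-\phi_2$ and $S(\phi_1)+\phi_2-\phi_1$ as test functions. Since $\varphi w\in V_0$, we conclude that $|U(T_2)-U(T_1)|_1\le|\varphi w|_1$. The first estimate in (3.8) now follows from (3.4) and (3.11).

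Finally, $\Phi(U(T))=\varphi H(H(T))$. Hence $R(U(T))=U(T)-U(H(T))$, which gives the second estimate. $\square$

We can now state the main result for (Q).

**Theorem 3.5** (Mesh-independent complexity without contraction). *Suppose that Assumption 3.1 holds in situation (C) or (D). There is a constant $c$, depending only on $\Omega$, $k$, and upper bounds for $\sup|g|$, $\mathrm{Lip}(g)$, $\|\psi\|$, $\|\varphi\|$, and $|\varphi|_1$, such that the following holds.*

*i) Let $\varepsilon\in(0,1]$. Algorithm 1, applied to (3.2) with $\mathrm{tol}=\varepsilon/L$, returns a point $T^*$ such that $u^*:=U(T^*)$ satisfies*

$$\|u^*-S(\Phi(u^*))\|_{H_0^1(\Omega)}\le\varepsilon.$$

*The computation of $u^*$ requires at most $c\ln^2(2/\varepsilon)$ obstacle problems and at most as many semilinear equations (3.1).*

*ii) For $\mathrm{tol}=0$, the functions $U(T)$ associated with the evaluation points $T$ converge to a solution of (Q), either finitely or in $H_0^1(\Omega)$.*

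*In situation (D), these statements refer to the discrete problem, and $c$ does not depend on the mesh.*

*Proof.* By Lemma 3.4, Theorem 2.2 applies with $M=2C$ and $D_0\le2\sup|g|/k$. Both assertions then follow from (3.8). $\square$

**Remark 3.6.**

i) The three QVIs tested in [1, §§4.2–4.4] are covered for all values of their parameters. In Tests 1 and 3, Assumption 3.1 holds as it stands. In Test 2, which has at least two solutions, we have $g\ge0$, $\Psi_0=0$, and $u\le(-\Delta)^{-1}f\le\alpha_1$, where $\alpha_1$ is a parameter of the test. Thus $T\ge0$, and the argument of $g$ is at least $-\alpha_1$. Replacing $g(s)$ by $g(\max(s,-\alpha_1))$ therefore leaves the solution set unchanged. In that test, the truncated function is bounded and Lipschitz.

ii) If $S\circ\Phi$ happens to be a $\gamma$-contraction on $H_0^1(\Omega)$, then the error is at most $(1-\gamma)^{-1}$ times the residue. An error $\varepsilon$ is then reached with $c\ln^2\big(2/((1-\gamma)\varepsilon)\big)$ obstacle problems.

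iii) The proof of (H) uses only the properties (3.9) of $S$. It applies unchanged to other membrane models with these properties.

### 3.3 Globalization of the semismooth Newton method

In this subsection, we consider situation (C). In addition to Assumption 3.1, we impose [1, Assumptions 3.1 and 3.8] with $p=2$. The additional requirements are the following:

- $f\in L^2(\Omega)$, $\varphi\in C^2(\bar\Omega)$, and $\Psi_0\in L^r(\Omega)$ for some $r>2$.
- $\Phi_0$ is Borel measurable and quasi-lower semicontinuous. For $v\in H_0^1(\Omega)$, the inequality $v\le\Phi_0$ holds almost everywhere if and only if it holds quasi-everywhere.
- $g$ is Newton differentiable, with a Borel measurable selection of Clarke's differential as its derivative.

By [1, Lemmas 3.2, 3.5, 3.6, A.1 and Theorem 3.9], none of which uses contractivity, $R$ is then Lipschitz continuous on $H_0^1(\Omega)$. It also has a Newton derivative $G_R(u)=\mathrm{Id}-G_S(\Phi(u))G_\Phi(u)$. This means that, for every $\bar u\in H_0^1(\Omega)$,

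$$|R(u)-R(\bar u)-G_R(u)(u-\bar u)|_1=o(|u-\bar u|_1)\qquad\text{as }u\to\bar u. \tag{3.12}$$

We call a solution $\bar u$ *regular* if $G_R(u)$ is invertible for all $u$ near $\bar u$, with uniformly bounded inverses. This is the invertibility condition in the local convergence result [1, Theorem 2.1].

---

**Algorithm 2** (Semismooth Newton method globalized by bracketing)

**Input:** $\varepsilon\in[0,1]$. Set $\varrho:=1$.

Run Algorithm 1 for (3.2) with $\mathrm{tol}=0$. After each evaluation of $H$, at a point $T$ say, interrupt it as follows.

1. Set $u:=U(T)$.
2. If $|R(u)|_1\le\varepsilon$, **return** $u$.
3. If $G_R(u)$ is invertible and $u_N:=u-G_R(u)^{-1}R(u)$ satisfies $|R(u_N)|_1\le\varrho/2$, accept the step: set $u:=u_N$ and $\varrho:=|R(u_N)|_1$, and go to step 2.
4. Otherwise, resume Algorithm 1 from its unchanged state.

---

The *iterates* of Algorithm 2 are the successive values of $u$. They consist of the starting points from step 1 and the accepted Newton points.

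**Theorem 3.7** (Worst-case bound and $q$-superlinear convergence). *Under the assumptions of this subsection, the following holds.*

*i) If $\varepsilon>0$, then Algorithm 2 returns after solving at most $c\ln^2(2/\varepsilon)$ obstacle problems, semilinear equations, and Newton systems. The constant $c$ depends only on the quantities listed in Theorem 3.5.*

*ii) Let $\varepsilon=0$, and suppose that no solution is returned. Then the iterates are relatively compact in $H_0^1(\Omega)$, and each of their accumulation points solves (Q). If one accumulation point is regular, then eventually only Newton steps are taken, and the iterates converge to this point $q$-superlinearly.*

*Proof.* i) The tolerance of Algorithm 1 affects only its stopping time. By Theorem 3.5, step 2 therefore triggers termination within $O(\ln^2(2/\varepsilon))$ evaluations of $H$. Each evaluation is followed by at most one rejected Newton step. Each accepted step at least halves $\varrho$, so there are at most $1+\log_2(1/\varepsilon)$ accepted steps. Every step requires a bounded number of subproblems.

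ii) If there are infinitely many starting points, then they converge to a solution by Theorem 3.5 ii). If there are infinitely many accepted points, then their residues tend to zero by the acceptance rule. Hence the residues of the iterates tend to zero.

Since $g$ is bounded and $L^2(\Omega)$ embeds compactly into $H^1(\Omega)^*$, the range of $P$ is relatively compact in $H^1(\Omega)$. The range of $S\circ\Phi$ is thus relatively compact in $H_0^1(\Omega)$. The identity $u=R(u)+S(\Phi(u))$ and the continuity of $R$ now give the first two claims.

Let $\bar u$ be a regular accumulation point. By (3.12) and the Lipschitz continuity of $R$, the quantities $|R(u)|_1$ and $|u-\bar u|_1$ are comparable near $\bar u$, and

$$|u_N-\bar u|_1=o(|u-\bar u|_1)\qquad\text{as }u\to\bar u.$$

There is therefore a ball $B$ around $\bar u$ on which a Newton step at least halves both the error and the residue. If an accepted point lies in $B$, then its residue equals $\varrho$. All subsequent steps are then accepted, and the convergence is $q$-superlinear.

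Suppose that no accepted point lies in $B$. Then there are infinitely many starting points, and they converge to $\bar u$. Their Newton points eventually lie in $B$ and must be rejected. Hence $\varrho$ is eventually a positive constant. But the residues of these Newton points tend to zero, so one of them is accepted. This is a contradiction. $\square$

### 3.4 An example in which fixed-point safeguarding stagnates

We finally compare the bound in Theorem 3.5 with the behavior of the earlier methods. The example uses the trigonometric identity behind [1, §4.3].

**Lemma 3.8** (Stagnation). *There is a family of thermoforming problems, indexed by small $\varepsilon>0$, that satisfy the assumptions of Section 3.3 with a common constant $c$ in Theorem 3.5 and have the following property. Started at $u_0=S(\Phi(0))$, both the fixed-point iteration and [1, Algorithm 2] with exact steps need at least $c'/\varepsilon$ iterations to achieve $|R(u)|_1\le\varepsilon$. Here, $c'>0$ is independent of $\varepsilon$.*

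*Proof.* Let $\Omega=(0,1)$, $k=\pi^2$, and $\Phi_0=\Psi_0=\psi=0$. For $\eta\in(0,1/10)$, set $\gamma:=1-\eta^2$ and

$$e(x):=5-\cos(2\pi x),\qquad\varphi(x):=\frac{10\pi^2\sin^2(\pi x)}{e(x)},\qquad g(s):=k\eta+\gamma\operatorname{mid}(0,-s,1).$$

Since $0\le g\le2$, the functions $\Phi(u)$ are bounded in $W^{2,\infty}(\Omega)$, uniformly in $u$ and $\eta$. We fix a constant $f$ with $-\Phi(u)''\le f$ for all $u$ and $\eta$. Then $S(\Phi(u))=\Phi(u)$. The inactive set is empty, so $G_S(\Phi(u))=\mathrm{Id}$ by [1, Definition 3.4].

Let $GT:=(k-\Delta)^{-1}(\varphi T)$, with Neumann boundary conditions. The operator $G$ is positive, and a direct calculation gives $Ge=e$. Since $4\le e\le6$, it follows that

$$2/3\le G^i1\le3/2\qquad\text{for all }i\ge0.$$

Whenever $0\le\varphi T\le1$, we have $\Phi(\varphi T)=\varphi(\eta+\gamma GT)$. Using $\varphi\le5\pi^2/2$, we obtain by induction that the fixed-point iterates satisfy

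$$u_j=\eta\varphi\sum_{i=0}^j\gamma^iG^i1,\qquad0<u_j<1\text{ in }\Omega,\qquad u_{j+1}-u_j\ge\frac{\eta\varphi}{2},$$

as long as $j+1\le1/(40\eta)$. For these $j$, Poincaré's inequality gives $|R(u_j)|_1\ge c_0\eta$ with a fixed $c_0>0$.

At each of these iterates, the Newton linearization of $S\circ\Phi$ is the affine map $u\mapsto\eta\varphi+\gamma\varphi(k-\Delta)^{-1}u$. Its unique fixed point is

$$u_N=\eta\varphi\sum_{i=0}^\infty\gamma^iG^i1\ge\frac{2\varphi}{3\eta}.$$

The range of $\Phi$ is uniformly bounded. Hence $|R(u_N)|_1\to\infty$ as $\eta\to0$, whereas $|R(u_{j+1})|_1$ stays bounded. The method [1, Algorithm 2] selects the candidate with the smaller residue. For small $\eta$, it therefore takes the fixed-point step at all of these iterates. The choice $\varepsilon:=c_0\eta/2$ proves the lemma. $\square$

## Appendix A: Proof of the lower bound

*Proof of Theorem 2.5.* We use the coordinates $t=(x_1+x_2)/2$ and $y=(x_1-x_2)/2$. In these coordinates,

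$$\|x\|=|t|+|y|,\qquad\sup x=t+|y|,\qquad\inf x=t-|y|.$$

**Step 1: A family of maps.** Set $N:=4^\ell$ and $w_j:=64^{-j}/(256N)$. To each *column* $m\in\mathbb Z$, we assign *digits* $\zeta_{m,j}\in[-1,1]$ for $0\le j<\ell$. Let $\zeta_j(t)$ be the piecewise linear function with the value $\zeta_{m,j}$ at $t=m/N$. For $0\le j\le\ell$, define

$$p_j(t):=\sum_{i<j}w_i\zeta_i(t),\qquad Z_j:=\{(t,y)\mid|y-p_j(t)|\le32w_j\}.$$

With $\chi(s):=\min(1,(32-|s|)^+/30)$, we set

$$h(t,y):=\sum_{j<\ell}w_j\zeta_j(t)\,\chi\Big(\frac{y-p_j(t)}{w_j}\Big).$$

The $j$-th cutoff vanishes outside $Z_j$. On $Z_{j+1}$, we have $|y-p_j|\le3w_j/2$. Thus $Z_{j+1}\subset Z_j$, and the $j$-th cutoff equals one near $Z_{j+1}$. The regions in which the cutoffs vary are therefore pairwise disjoint.

Since $\sum_jw_j|\zeta_j'|\le1/64$, it follows that, almost everywhere,

$$|\partial_yh|\le\frac1{30},\qquad|\partial_th|\le\frac1{64}+\frac1{64\cdot30}\le\frac1{30}.$$

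Moreover, $|h|\le1/128$ and $h(t,p_\ell(t))=p_\ell(t)$.

For a parameter $t^*\in\{0,1/N,\dots,1\}$, we define

$$z(t,y):=(w_\ell-|y-p_\ell(t)|)^+,\qquad\sigma(t,y):=\tfrac1{32}\operatorname{mid}\big(-z(t,y),\,t^*-t,\,z(t,y)\big),$$

and

$$H(t,y):=\big(\tau(t)+\sigma(t,y),\ h(t,y)\big),\qquad\tau(t):=\tfrac12\big(t+\operatorname{mid}(0,t,1)\big).$$

The function $\sigma$ is $1/32$-Lipschitz and vanishes outside $Z_\ell$. Hence $H$ is $2$-Lipschitz.

Consider an ordered pair of points, with increments $\Delta t\ge|\Delta y|$. The first component of $H$ increases by at least $7\Delta t/16$. The second changes by at most $\Delta t/15$, which is at most a third of the increase of the first. Hence $H$ preserves order and satisfies (H) with $\theta=0$ and $C=2$. The points $(t,y)=(-1,0)$ and $(2,0)$ form a bracket, so $H$ maps $[-1,2]^2$ into itself.

**Step 2: Small residues locate $t^*$.** Suppose that the residue at $(t,y)$ is at most $\mathrm{tol}\le w_\ell/100$. Since

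$$|h(t,y)-y|\ge\tfrac12|y-p_\ell(t)|,$$

we have $z(t,y)\ge w_\ell/2$. The terms $\tau(t)-t$ and $\sigma(t,y)$ never have opposite signs, so $|\sigma(t,y)|\le w_\ell/100$. This implies

$$|t-t^*|\le w_\ell<\frac1{2N}. \tag{A.1}$$

**Step 3: An adversary.** We answer up to $\ell^2$ queries while fixing the parameters gradually. Each column has a *level* in $\{0,\dots,\ell\}$, initially zero. Exactly the digits with index below this level have been fixed. We also maintain an interval $I$ of integers, initially $\{0,\dots,N\}$, whose elements are the remaining candidates for $Nt^*$.

Given a query $(t,y)$, let its *position* $m$ be an integer nearest to $Nt$. Let its *depth* $J$ be the largest level of the columns $m-1$, $m$, and $m+1$. In these three columns, we set all unfixed digits with index below $J$ to zero. We then distinguish two cases.

- If $J<\ell$, we give the digit with index $J$ the same value $\pm1$ in all three columns and raise their levels to $J+1$. The sign is chosen such that $|y-p_{J+1}(t)|\ge w_J$. Then $(t,y)\notin Z_{J+1}$. The germ of $H$ at the query thus depends neither on unfixed digits nor on $t^*$.

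- If $J=\ell$, we raise the three levels to $\ell$. If also $m\in I$, we call the query *decisive* and replace $I$ by the larger of the sets
$$\{i\in I\mid i<m-4\ell^2\}\qquad\text{and}\qquad\{i\in I\mid i>m+4\ell^2\}.$$
In either case, we now have $m\notin I$. For all remaining candidates, $t^*-t$ has the same sign and absolute value at least $1/(2N)>w_\ell$. The germ at the query is again determined.

**Step 4: Counting.** A query of depth $J\ge1$ is preceded by a query whose position differs by at most two and whose depth is $J-1$ or, if $J=\ell$, possibly $\ell$. Following these predecessors, we associate with each decisive query a chain that contains queries of all depths $0,\dots,\ell$.

There are at most $\ell^2$ queries in total, so all positions in a chain lie within distance $2\ell^2$ of the position of its decisive query. The positions of distinct decisive queries differ by more than $4\ell^2$. Their chains are therefore disjoint, and there are fewer than $\ell$ decisive queries.

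A decisive query at most halves the number $|I|+8\ell^2+1$. Since $\ell\ge10$, we thus have at all times

$$|I|\ge2^{-\ell}N-8\ell^2-1=2^\ell-8\ell^2-1\ge2.$$

We complete the unfixed digits arbitrarily and choose two different values $t^*\in I/N$. This yields two admissible maps with identical germs at all queries. A local method that stops within $\ell^2$ queries returns the same point for both maps. By (A.1), this point violates the tolerance for at least one of them. $\square$

## References

[1] A. Alphonse, C. Christof, M. Hintermüller, I. P. A. Papadopoulos: A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities. arXiv:2409.19637 (2024).

[2] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, C. Sirotenko: LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468 (2025).

[3] A. Alphonse, M. Hintermüller, C. N. Rautenberg: Directional differentiability for elliptic quasi-variational inequalities of obstacle type. Calc. Var. Partial Differential Equations 58 (2019).

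[4] E. Batziou, J. Fearnley, S. Gordon, R. Mehta, R. Savani: Monotone contractions. arXiv:2411.10107 (2024).

[5] G. Birkhoff: Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957).

[6] X. Chen, Y. Li: Improved upper bounds for finding Tarski fixed points. Proc. ACM Conference on Economics and Computation (2022).

[7] C. Dang, Q. Qi, Y. Ye: Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836 (2020).

[8] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis: Tarski's theorem, supermodular games, and the complexity of equilibria. Proc. Innovations in Theoretical Computer Science (2020).

[9] B. Hanouzet, J.-L. Joly: Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite. C. R. Acad. Sci. Paris Sér. A 286 (1978).

[10] M. W. Hirsch: Stability and convergence in strongly monotone dynamical systems. J. Reine Angew. Math. 383 (1988).

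[11] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989).

[12] U. Jang, E. K. Ryu: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026).

[13] J. Moser: On Harnack's theorem for elliptic differential equations. Comm. Pure Appl. Math. 14 (1961).

[14] A. R. Odoni: On finding the maximal gain for Markov decision processes. Oper. Res. 17 (1969).

[15] G. Stampacchia: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier 15 (1965).

[16] D. J. White: Dynamic programming, Markov chains, and the method of successive approximations. J. Math. Anal. Appl. 6 (1963).
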